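# The First-Order Cost of an Unknown Missing at Random Design in Kernel Regression for Functional Spatial Data

Claude

*Autonomous unpublished manuscript*

This paper considers the regression of a scalar response on a curve over a lattice, when the decision to record a response may depend on responses recorded at other sites. The design is unknown, is missing at random in Rubin's sense, and is assumed to contain an unlabelled random sample of known law. We construct a kernel estimator by randomly thinning the recorded sites. It is asymptotically normal at most curves, provided that the complete data satisfy standard conditions and that the information cost $D$ of the design, multiplied by the largest small ball probability, tends to zero. For the mean of $n$ bounded responses and $e^D$ candidate designs, the worst-case minimax error is $\sqrt{D/n}$ up to logarithms. If the sites are scanned in a known order, it is at most of order $n^{-1/2}+D/n$. Thus the second-order error familiar from doubly robust estimation is unattainable in general. For a design on pairs of stations with Hölder follow-up probabilities, fractal curves and a finitely dependent field, we also determine the minimax rate of regression up to a logarithm.

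## 1. Introduction

Monitoring networks often record a curve at every station and a costly scalar measurement at only some of them. Kernel regression on curves is developed in [1], and its spatial version in [2]. Responses missing at random (MAR) are treated in [3, 4]. Alshahrani, Almanjahie, Benchikh, Fetitah and Attouch [5] combined these settings and studied the asymptotic normality of the kernel estimator computed from the recorded sites.

In [5], MAR means that the recording of a response is independent of that response given the curve at the same site. Rubin's definition [6–8], applied to the whole field, also permits a reading at one station to trigger a visit to another. This is how adaptive spatial sampling works [9]. If the order of the visits is not kept, one obtains the randomized monotone mechanisms of Robins and Gill [10]. The estimator of [5] can then be inconsistent. We ask how accurately the regression function can be estimated when such a design is unknown.

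For independent units with one response each, the answer is well understood. Augmented weighting [11] makes the error in the estimated mechanism enter at second order. Suppose that the mechanism and the outcome regression are $\beta$-Hölder in dimension $q$ and that the response probability is bounded below. A mean is then estimable at rate $n^{-1/2}$ when $\beta>q/2$, and when $\beta>q/4$ under further conditions [12]. For nonmonotone MAR, weighting is developed in [13] and nonparametric likelihood theory in [14, 15]. These works use independent replicates. A spatial sample is a single incomplete vector.

We assume throughout that the recorded sites contain an unlabelled random sample of known law. Under this assumption we prove the following.

* **A reduction for every design.** The recorded sites can be thinned to a set that is nearly missing completely at random. This gives risk bounds for bounded responses, and it transfers asymptotic normality from the complete data at most curves (Theorems 1 and 2).
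* **The cost is of first order.** With $e^D$ candidate designs and $(\log n)^4\le D\le n/(\log n)^4$, the error $\sqrt{D/n}$ of the reduction cannot be improved in the worst case by more than logarithms. A known scanning order reduces it to $n^{-1/2}+D/n$ (Theorem 3).
* **Smoothness does not restore the parametric rate.** In a simple design on pairs of stations, every response is recorded with probability at least $1/2$. Yet with unknown $\beta$-Hölder follow-up probabilities, even a constant regression function cannot be estimated faster than $n^{-\beta/(2\beta+q)}/\log n$. The exponent is attained for $\beta\le1$ (Theorem 4).

Several tools are borrowed. Subsampling a known complex design to obtain a simple one is the inverse sampling of [16]. We use mixture bounds on relative entropy as in [17], and a Shearer-type inequality [18]. The lower bounds use the moment matching method of [19, 20], and they are related in spirit to the comparison of known and unknown designs in [21]. The scanning bound combines [11] with defensive forecasting [22]. To our knowledge, the thinning bounds for unknown designs and the first-order lower bounds are new.

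Section 2 introduces the model and the estimators, and Section 3 lists the hypotheses. The results are stated in Section 4, illustrated in Section 5 and proved in Section 6. Section 7 concludes.

## 2. The Estimates and the Spatial Model

Let $I=\prod_{l=1}^N\{1,\dots,n_l\}$ and $n=|I|$. Each site $i$ carries a curve $X_i$ in a separable semimetric space $(\mathcal E,d)$ and a real response $Y_i$. Write $Z=(X,Y)$ for the whole array. The regression model is
$$Y_i=m(X_i)+\varepsilon_i,\qquad \mathbb E(\varepsilon_i\mid X_i)=0,$$
and the errors may be spatially dependent. Curves are always recorded, including those at sites adjacent to $I$. Responses are recorded on a random set $\delta\subset I$, so the data are $(X,\delta,Y_\delta)$.

Partition $I$ into strata of at most $b$ sites. Let $\lambda$ be the law of a random set $S\subset I$ whose intersections with the strata are independent, with $\mathbb P(i\in S)=c>0$ for all $i$. The case $b=1$ is the Bernoulli($c$) sample.

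A **design with core $\lambda$** is a measurable function $g(s,a\mid z)\ge0$, defined for $s\subset a\subset I$ and $z=(x,y)$, such that
$$g(s,a\mid z)\text{ depends on }y\text{ only through }y_a,\qquad \sum_a g(s,a\mid z)=\lambda(s).\tag{1}$$
It records the set $a$ with probability $g(a\mid z)=\sum_s g(s,a\mid z)$, which is an MAR mechanism. The set $s$ is never revealed.

Any procedure that draws $S$, reads it, and then chooses further sites in the light of its readings is a design. Two types will recur.

* A **scan design** passes through the sites in a fixed known order. It records site $i$ when $U_i\le p_i$, where the $U_i$ are independent uniform variables and $p_i\ge c$ depends on the curves and on the earlier observations. Its core is the Bernoulli sample $\{i:U_i\le c\}$. Independent recording with probability $\pi(X_i)\ge c$ is a special case.
* A **pair design**, for $n_1$ even, divides $I$ into pairs $\{i,i+\mathbf e\}$, where $\mathbf e=(1,0,\dots,0)$. Put $V=X_{i-\mathbf e}$, and call $\mathbf 1\{Y_j>0\}$ the level of site $j$. Independently in each pair, a fair coin selects one site, which is read. If its level is $v$, the other site is read with probability $p_v(V)$. The sites read first form the core, with $b=2$ and $c=1/2$.

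Choose a **working design** $\bar g$ with core $\lambda$, for instance an average of candidate designs. Draw $\widehat S\subset\delta$ according to
$$\mathbb P(\widehat S=s\mid Z,\delta)=\frac{\bar g(s,\delta\mid Z)}{\bar g(\delta\mid Z)}.\tag{2}$$
By (1), this uses only the data. With $K_i=K(d(x,X_i)/h)$ and the convention $0/0=0$, define
$$\widehat m(x)=\frac{\sum_{i\in\widehat S}K_iY_i}{\sum_{i\in\widehat S}K_i},\qquad \widehat\mu=\frac1{cn}\sum_{i\in\widehat S}Y_i.\tag{3}$$
The complete-data counterparts are $\widetilde m(x)=\sum_IK_iY_i/\sum_IK_i$ and $\bar Y=n^{-1}\sum_IY_i$.

## 3. Notations and Hypotheses

Fix a probability law $\nu$ on $\mathcal E$, and put
$$\phi_x(h)=\nu\{x':d(x,x')\le h\},\qquad \phi^*(h)=\sup_x\phi_x(h),\qquad n_x=\#\{i\in I:d(x,X_i)\le h\}.$$
The information cost of the working design is
$$D_n=\mathbb E\log\frac{g(\delta\mid Z)}{\bar g(\delta\mid Z)}.$$
If $\bar g$ is the average of at most $e^D$ designs, one of which is $g$, then $D_n\le D$. We write KL for relative entropy. The positive constants $C,c_0$ depend only on the fixed constants in the hypotheses.

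**(H1)** Given $Z$, the set $\delta$ is produced by a design $g$ with known core $\lambda$. The numbers $b,c$ are fixed, and $D_n<\infty$.

**(H2)** $K_0\mathbf 1_{[0,1]}\le K\le\mathbf 1_{[0,1]}$ for some $K_0>0$, and $0<h\le1$.

**(H3)** $|Y_i|\le1$.

**(H4)** For $\nu$-almost every $x$ there are deterministic centres $m_n(x)$ with the following properties. Put $\xi_i=K_i(Y_i-m_n(x))$ and $\sigma^2=\sum_I\xi_i^2$. Then $\mathbb P(\sigma>0)\to1$ and $\sigma^{-1}\sum_I\xi_i\Rightarrow\mathcal N(0,1)$. Moreover,
$$\frac{\max|\xi_i|}{\sigma}+\frac{\max K_i}{\sum_I K_i}+\frac1{\sigma^2}\sum_{i\ne j\text{ in one stratum}}|\xi_i\xi_j|\longrightarrow0\quad\text{in probability}.$$

**(H5)** $\mathcal E$ has diameter at most 1. For some $q,c_1,c_2>0$, we have $c_1h^q\le\phi_x(h)\le c_2h^q$ for all $x$ and all $h\le1$.

**(H6)** The $(X_i,Y_i)$ have a common law, with $X_i\sim\nu$. The field is $r$-dependent for a fixed $r\ge2$. For some $\kappa\in(0,1]$, $|m(x)-m(x')|\le d(x,x')^\kappa$.

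**(H7)** The design is a pair design. For some $\beta\in(0,1]$, the functions $p_0,p_1:\mathcal E\to[0,1]$ satisfy $|p_v(x)-p_v(x')|\le d(x,x')^\beta$.

*Comments on the assumptions.*

(i) The core is our positivity condition. It says that someone who knew the design could thin $\delta$ to a sample with law $\lambda$. With a Bernoulli core, every set $B$ is fully recorded with conditional probability at least $c^{|B|}$.

(ii) Condition (H4) concerns only the complete data. Suppose that (H2), (H3) and (H6) hold, that $\operatorname{Var}(Y_i\mid X_i)$ is bounded below, that $n\phi_x(h)\to\infty$, and that $\sup_{i\ne j}\mathbb P(K_iK_j>0)=o(\phi_x(h))$. Then (H4) holds with $m_n(x)=\mathbb E(K_iY_i)/\mathbb EK_i$, by Chebyshev's inequality and the central limit theorem for locally dependent arrays [23]. If also $n\phi_x(h)h^{2\kappa}\to0$, one may take $m_n=m$.

(iii) Condition (H5) is the fractal case of functional regression [1]. It is used only for explicit rates.

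## 4. Theoretical Results

The first theorem bounds the cost of an unknown design. Its first part assumes neither stationarity nor mixing.

**Theorem 1.** *Under (H1)–(H3),*
$$\mathbb E(\widehat\mu-\bar Y)^2\le C\,\frac{1+D_n}{n},\qquad \int\mathbb E\big[n_x(\widehat m(x)-\widetilde m(x))^2\big]\,\nu(dx)\le C\big(1+\phi^*(h)D_n\big).\tag{4}$$
*If (H5) and (H6) also hold, then*
$$\mathbb E\int(\widehat m-m)^2\,d\nu\le C\Big(h^{2\kappa}+\frac1{nh^q}+\frac{D_n}n\Big).\tag{5}$$

For confidence intervals, define
$$T_n(x)=\frac{\big(\sum_{i\in\widehat S}K_i\big)\,(\widehat m(x)-m_n(x))}{\big\{\sum_{i\in\widehat S}K_i^2(Y_i-\widehat m(x))^2\big\}^{1/2}},$$
with $T_n(x)=0$ if the denominator vanishes. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Under (H1), (H2) and (H4), if $\phi^*(h)D_n\to0$, then*
$$\int\sup_t\big|\mathbb P(T_n(x)\le t)-\Phi(t)\big|\,\nu(dx)\longrightarrow0.$$

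We next show that these bounds cannot be substantially improved. For a finite family $\mathcal G$ of designs, put
$$R(\mathcal G)=\inf_T\ \max_{g\in\mathcal G}\ \sup_{z:\,|y_i|\le1}\ \mathbb E_{g,z}|T-\bar y|.$$
The infimum is over all estimators, which may be randomized and may use $\mathcal G$. Let $R_n(D)$ be the supremum of $R(\mathcal G)$ over families of at most $e^D$ designs with Bernoulli($1/2$) core. Let $R_n^{\rm scan}(D)$ be the same supremum over scan designs with $c=1/2$ and a common order.

**Theorem 3.** *Let $\nu$ be atomless, let $n$ be large, and let $(\log n)^4\le D\le n/(\log n)^4$.*

*(i) For general designs,*
$$(\log n)^{-3/2}\sqrt{D/n}\ \le\ R_n(D)\ \le\ C\sqrt{D/n}.$$

*(ii) For scan designs, $R_n^{\rm scan}(D)\le C\,(n^{-1/2}+D/n)$.*

*(iii) For $n_1$ even, there is a family of at most $e^D$ models with the following properties. Each consists of a pair design and a 2-dependent field with independent curves of law $\nu$, binary responses and constant $m$. Every estimator of this constant has, in one of the models, an error of at least $\sqrt{D/n}/\log n$ with probability at least $1/3$.*

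For $D=\sqrt n$, the error is thus $O(n^{-1/2})$ for scan designs and $n^{-1/4+o(1)}$ in general. By (iii), no estimator has error $O_P((n\phi^*)^{-1/2})$ uniformly over that family when $\phi^*D/(\log n)^2\to\infty$. In this sense, the condition of Theorem 2 is sharp up to logarithms.

The same phenomenon occurs in a fixed smoothness class.

**Theorem 4.** *Fix $\nu$ satisfying (H5), and let $\mathcal P$ be the class of models satisfying (H3), (H6) and (H7). For large $n$,*
$$c_0\Big(n^{-\frac{\kappa}{2\kappa+q}}+\frac{n^{-\frac{\beta}{2\beta+q}}}{\log n}\Big)\le\inf_{\check m}\sup_{\mathcal P}\mathbb E\int|\check m-m|\,d\nu\le C\Big(n^{-\frac{\kappa}{2\kappa+q}}+n^{-\frac{\beta}{2\beta+q}}\Big).\tag{6}$$
*The lower bound $c_0n^{-\beta/(2\beta+q)}/\log n$ holds even if $m$ is known to be constant and the law of each pair of responses is $\beta$-Hölder in $V$. If $\nu$ is uniform on a $q$-dimensional cube, this lower bound holds for every $\beta>0$, with the usual Hölder classes.*

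If $p_0,p_1$ are known, or if the order of the readings is recorded, then (5) applies with $D_n=0$ and gives the complete-data rate. For $q=\beta=1$, losing the order slows the estimation of a constant from $n^{-1/2}$ to $n^{-1/3+o(1)}$.

The theorems rest on three lemmas. Let $\mathcal A(x)$ be the collection of strata containing a site with $d(x,X_i)\le h$. Let $H$ be the relative entropy, with respect to $\lambda$, of the law of $\widehat S$ given $Z$. Let $H_x$ be the same quantity for the restrictions to $\mathcal A(x)$.

**Lemma 5.** *Under (H1), $\mathbb EH\le D_n$ and $\int H_x\,\nu(dx)\le b\,\phi^*(h)H$.*

The lower bounds use the following model for one pair. Let $u:\mathcal E\to[0,1/2]$ and $V\sim\nu$. Given $V$, the responses are $(0,0)$ with probability $u=u(V)$, and are $(0,1)$ or $(1,0)$ with probability $(1-u)/2$ each. Take
$$p_0=\frac u{1+u},\qquad p_1=\frac{1/2-u}{1-u}.\tag{7}$$
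The recorded outcome has the following conditional law, symmetrically in the two sites.

| Outcome | a single 0 | a single 1 | both read, equal | both read, different |
|---|---|---|---|---|
| Probability | $\frac12$ | $\frac14$ | $\frac{u^2}{1+u}$ | $\frac14-\frac{u^2}{1+u}$ |

The mean response is $(1-\int u\,d\nu)/2$. It is linear in $u$, whereas the law of the data changes only quadratically near $u=0$. The nonnegative solution of $u^2/(1+u)=s^2$ is
$$U(s)=s^2/2+s\sqrt{1+s^2/4},\qquad s\ge0.$$

**Lemma 6.** *Fix $A\ge1$. Let $\psi_1,\dots,\psi_J:\mathcal E\to[0,1]$ have disjoint sets $\{\psi_j>0\}$, with $\nu(\psi_j>0)\le A/J$ and $\sum_j\int\psi_j\,d\nu\ge1/A$. Suppose that $J\to\infty$ and $J\log^2J=o(M)$. Put*
$$k=\lceil2\log J\rceil,\qquad \tau^2=\frac{kJ}{2e^2AM},\qquad u_\vartheta=U\Big(\tau\sum_j\sqrt{\vartheta_j}\,\psi_j\Big).$$
*There is a set $\Theta\subset[0,1]$ of $k+2$ points such that every randomized estimator $T$ based on $M$ independent copies of $(V,\text{outcome})$ satisfies*
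$$\max_{\vartheta\in\Theta^J}\mathbb P_\vartheta\Big(\Big|T-\int u_\vartheta\,d\nu\Big|\ge c_0\sqrt{\frac J{M\log J}}\Big)\ge\frac12-o(1).$$

The last lemma gives the stability needed for the upper bound in (6). Call a vector $(w,f_0,f_1,p_0,p_1,\tilde p_0,\tilde p_1)\in[0,1]^7$ **$\eta$-admissible** if $f_0+f_1+2w=1$ and $|\tilde p_v-p_v|\le\eta$ for $v=0,1$. Write $a_v=f_v+w$. Its **features** are the four numbers $a_v(1-p_v)$ and $\sqrt{f_v\tilde p_v}$, $v=0,1$.

**Lemma 7.** *If the corresponding features of two $\eta$-admissible vectors differ by at most $\epsilon$, where $\epsilon\ge\eta$, then $a_v|p_v'-p_v|\le9\epsilon$ for $v=0,1$. Primes denote the second vector.*

## 5. Illustrations

*5.1. The estimator based on all recorded sites.* Take $u=0$ in (7), with independent curves. Then $m=1/2$. A pair contributes on average $5/4$ readings, of which $1/2$ equal one. The kernel estimator computed from all recorded sites therefore converges to $2/5$. This design is MAR in Rubin's sense, but it violates the single-site condition of [5].

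*5.2. Designs driven by coins of unknown bias.* Suppose that, after the core is drawn, a known rule chooses further sites using at most $Ln$ coin tosses. The biases depend on the curves, on the history and on an unknown parameter. Let $\mathcal N_\eta$ be a finite set of parameters that approximates all biases uniformly within $\eta$.

For each parameter in $\mathcal N_\eta$, replace every bias $p$ by $(p+\eta)/(1+2\eta)$, and let $\bar g$ be the average of the resulting designs. The true probability of any history is at most $(1+2\eta)^{Ln}$ times its probability under the approximating design. Hence
$$D_n\le\log|\mathcal N_\eta|+2Ln\eta.$$

If the biases are Lipschitz in a bounded finite-dimensional parameter, then $\eta=1/n$ gives $D_n=O(\log n)$. The design condition in Theorem 2 becomes $\phi^*(h)\log n\to0$. The parameter need not be identifiable, and the rule need not be local.

If all biases lie in $[\alpha,1-\alpha]$, one can average the unmodified designs. The chain rule then gives $D_n\le\log|\mathcal N_\eta|+Ln\eta^2/\{\alpha(1-\alpha)\}$.

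## 6. Proofs of the Main Results

*Proof (Lemma 5).* Given $Z=z$, the pair $(\widehat S,\delta)$ has density $g(a\mid z)/\bar g(a\mid z)$ with respect to $\bar g(s,a\mid z)$. Its relative entropy is therefore that of the pattern law $g(\cdot\mid z)$ with respect to $\bar g(\cdot\mid z)$, whose expectation is $D_n$. By (1), the first marginal of $\bar g$ is $\lambda$. Marginalization decreases relative entropy, so $\mathbb EH\le D_n$.

Continue to condition on $Z$, and order the strata. For a stratum $B$, let $\Delta_B\ge0$ be the mean relative entropy of $\widehat S\cap B$, given the earlier strata, with respect to the corresponding factor of $\lambda$. The chain rule gives $H=\sum_B\Delta_B$.

By convexity, conditioning on fewer earlier strata can only decrease each term. Thus $H_x\le\sum_{B\in\mathcal A(x)}\Delta_B$. Since $\nu\{x:B\in\mathcal A(x)\}\le b\phi^*(h)$, integration completes the proof. □

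*Proof (Lemma 6).* By Bernstein's theorem on the approximation of $|t|$ (see [20]), the uniform distance on $[0,1]$ from $\sqrt t$ to the polynomials of degree at most $k$ is at least $\gamma/k$, for an absolute $\gamma>0$. The error of the best approximation alternates on a set $\Theta$ of $k+2$ points. The divided difference on $\Theta$ has alternating signs and annihilates these polynomials. Its normalized positive and negative parts give probability laws $\rho_0,\rho_1$ on $\Theta$ with
$$\int t^l\,d\rho_0=\int t^l\,d\rho_1\quad(l\le k),\qquad \int\sqrt t\,d(\rho_1-\rho_0)\ge\gamma/k.\tag{8}$$
We use the priors $\rho_0^{\otimes J}$ and $\rho_1^{\otimes J}$. The assumptions give $k\tau^2\to0$, so eventually $u_\vartheta\le2\tau\le1/2$.

*The mixtures are close.* Condition on the curves $V$, and let $M_j$ of them lie in $\{\psi_j>0\}$. By the table, each corresponding outcome has law $Q+\vartheta_jQ'_V$. Here $Q$ is a fixed probability law, and the signed measure $Q'_V$ does not depend on $\vartheta$ and has norm at most $2\tau^2$.

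Expand the product of these $M_j$ laws in powers of $\vartheta_j$. By (8), its two mixtures differ in norm by at most $\sum_{l>k}\binom{M_j}l(2\tau^2)^l$. The $J$ groups are conditionally independent under each prior, and $\mathbb E\binom{M_j}l\le(MA/J)^l/l!$. The total variation distance between the two mixtures of the full data is therefore at most
$$J\sum_{l>k}\frac{(k/e^2)^l}{l!}\le J\sum_{l>k}e^{-l}\le\frac1J.\tag{9}$$

*The targets are separated.* Put $F(\vartheta)=\int u_\vartheta\,d\nu$. We have $0\le U(s)-s-s^2/2\le s^3/8$. The term $s^2/2$ is linear in $\vartheta$, so it has the same mean under both priors. By (8), the two prior means of $F$ eventually differ by at least
$$\frac{\gamma\tau}{Ak}-\frac{\tau^3}8\ge\frac{\gamma\tau}{2Ak}=:\Gamma.$$
Under either prior, $F$ is a sum of $J$ independent terms bounded by $2A\tau/J$. Its standard deviation is at most $2A\tau/\sqrt J=o(\Gamma)$.

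Test between the priors by comparing $T$ with the midpoint of the two prior means. The test is correct whenever $|T-F|<\Gamma/4$ and $F$ is within $\Gamma/4$ of its prior mean. By (9), its two error probabilities sum to at least $1-1/J$. Hence $\mathbb P(|T-F|\ge\Gamma/4)\ge1/2-o(1)$ under one of the priors. Finally, $\Gamma\asymp\sqrt{J/(M\log J)}$. □

*Proof (Lemma 7).* Since $a_0+a_1=1$, symmetry allows us to assume that $a_0'=a_0+\Delta$ and $a_1'=a_1-\Delta$ with $\Delta\ge0$. We claim that $\Delta\le8\epsilon$, and we may suppose that $\Delta>7\epsilon$.

The features $a_v(1-p_v)$ give
$$a_0'p_0'-a_0p_0\ge\Delta-\epsilon,\qquad a_1p_1-a_1'p_1'\ge\Delta-\epsilon.$$
The square-root features give $|f_v'p_v'-f_vp_v|\le2\epsilon+2\eta\le4\epsilon$. Subtracting,
$$w'p_0'-wp_0\ge\Delta-5\epsilon,\qquad wp_1-w'p_1'\ge\Delta-5\epsilon.$$

Suppose that $w'\le w$. Then $f_0'\ge f_0+\Delta$ and $p_0'\ge p_0+\Delta-5\epsilon$, so $\tilde p_0'\ge\tilde p_0+\Delta-7\epsilon$. The inequality $\sqrt{(f+t)(p+t)}\ge\sqrt{fp}+t$, valid for $f,p,t\ge0$, yields
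$$\epsilon\ge\sqrt{f_0'\tilde p_0'}-\sqrt{f_0\tilde p_0}\ge\Delta-7\epsilon.$$
If $w'\ge w$, apply the same argument to $v=1$ with the two vectors exchanged. This proves the claim. Consequently,
$$a_v|p_v'-p_v|\le|a_v(1-p_v)-a_v'(1-p_v')|+\Delta\le9\epsilon.\qquad\square$$

*Proof (Theorem 1).* Fix $Z$ and a curve $x$ with $n_x\ge1$. For $s\subset I$, let $m_s$ be the kernel estimator at $x$ computed from $s$, and put
$$\Sigma_1(s)=\sum_I(\mathbf 1_{i\in s}-c)K_i(Y_i-\widetilde m),\qquad \Sigma_2(s)=\sum_I(\mathbf 1_{i\in s}-c)K_i.$$
Then $c\,(m_s-\widetilde m)\sum_IK_i=\Sigma_1-(m_s-\widetilde m)\Sigma_2$. Therefore
$$|m_s-\widetilde m|\le\frac{|\Sigma_1(s)|+2|\Sigma_2(s)|}{cK_0n_x}.\tag{10}$$

Under $\lambda$, each of $\Sigma_1,\Sigma_2$ is a sum of at most $n_x$ independent centred terms bounded by $2b$. By Hoeffding's inequality, $\mathbb E_\lambda\exp\{n_x(m_S-\widetilde m)^2/C\}\le2$ for a suitable $C$. The variable $m_S$ depends only on the strata in $\mathcal A(x)$. The entropy inequality $\mathbb E_\rho F\le\mathrm{KL}(\rho\|\lambda)+\log\mathbb E_\lambda e^F$ now gives
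$$\mathbb E\big[n_x(\widehat m-\widetilde m)^2\mid Z\big]\le C(1+H_x).$$
In the same way, $\mathbb E[n(\widehat\mu-\bar Y)^2\mid Z]\le C(1+H)$. Lemma 5 yields (4).

Under (H5) and (H6), both $n_x$ and the centred sum $\sum_IK_i\varepsilon_i$ have variance at most $Cnh^q$. Let $\Omega_x=\{n_x\ge n\phi_x(h)/2\}$. It follows that
$$\mathbb P(\Omega_x^c)\le\frac C{nh^q},\qquad \mathbb E(\widetilde m(x)-m(x))^2\le C\Big(h^{2\kappa}+\frac1{nh^q}\Big).\tag{11}$$
Using (4) on $\Omega_x$ and boundedness on its complement gives (5). □

*Proof (Theorem 2).* First replace $\widehat S$ by a set $S\sim\lambda$ independent of $Z$, and fix $x$ as in (H4).

Given $Z$, the sum $\sigma^{-1}\sum_I(\mathbf 1_{i\in S}-c)\xi_i$ consists of independent centred stratum terms that are uniformly $o_P(1)$. Its conditional variance is $c(1-c)+o_P(1)$. By Lindeberg's theorem, its conditional law converges in probability to $\mathcal N(0,c(1-c))$. It is therefore asymptotically independent of $c\,\sigma^{-1}\sum_I\xi_i$, whose limit is $\mathcal N(0,c^2)$. Hence
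$$\sigma^{-1}\sum_S\xi_i\Rightarrow\mathcal N(0,c).$$
Conditional Chebyshev inequalities also give $\sigma^{-2}\sum_S\xi_i^2\to c$ and $\sum_SK_i/\sum_IK_i\to c$ in probability.

The numerator of $T_n(x)$ is $\sum_S\xi_i$. By the triangle inequality, its denominator differs from $(\sum_S\xi_i^2)^{1/2}$ by at most
$$\Big|\sum_S\xi_i\Big|\,\Big(\frac{\max K_i}{\sum_SK_i}\Big)^{1/2}=o_P(\sigma).$$
The statistic computed from $S$ is thus asymptotically standard normal.

The statistic depends only on $Z$ and on the restriction of the sample to $\mathcal A(x)$. By Pinsker's inequality, replacing $S$ by $\widehat S$ changes its law by at most $(\mathbb EH_x/2)^{1/2}$ in total variation. By Lemma 5, the $\nu$-integral of this bound is at most $(b\phi^*D_n/2)^{1/2}$, which tends to zero. Dominated convergence completes the proof. □

*Proof (Theorem 3).* The upper bound in (i) follows from (4), with $\bar g$ the average of $\mathcal G$.

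For the lower bounds, take $J=\lfloor D/(2\log\log n)\rfloor$. Let the $\psi_j$ be the indicators of a partition of $\mathcal E$ into sets of measure $1/J$. Lemma 6 applies for $c_0n/\log n\le M\le n$, and it involves $(k+2)^J\le e^D$ parameter values.

*Part (iii).* Take independent curves of law $\nu$. Given the curves, generate the $M=n/2$ pairs independently from model (7) with $u=u_\vartheta$. This field is 2-dependent. The curve $V$ of a pair lies outside that pair, so $m$ is the constant $(1-\int u_\vartheta\,d\nu)/2$.

The variables $(V,\text{outcome})$ are independent across pairs, and the remaining curves are independent of them. Lemma 6 gives, with probability at least $1/3$, an error of at least
$$c_0\sqrt{\frac{D}{n\log n\,\log\log n}}.$$
For large $n$, this exceeds $\sqrt{D/n}/\log n$.

*Lower bound in (i).* We embed the pair model in designs with a Bernoulli core. Put $l=\lceil2\log_2n\rceil$. Form $M=\lfloor n/(l+1)\rfloor$ districts, each with one main site and $l$ auxiliary sites. Leftover sites have response zero and are read only if they belong to the core. The curves are again independent with law $\nu$.

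In each district, let $V$ be the curve at the main site, and draw $(\zeta,\zeta')$ from the response law of the pair model. The main response is $\zeta$. The auxiliary responses are uniform bits conditioned to have parity $\zeta'$. The design first reads a Bernoulli($1/2$) set $S$ and then acts as follows.

* If the main site is in $S$ and has level $v$, it reads all auxiliary sites with probability $p_v(V)$.
* Otherwise it reads all auxiliary sites. If their levels have parity $v$, it then reads the main site with probability $p_v(V)$.

This gives at most $e^D$ designs with Bernoulli($1/2$) core.

A proper subset of the auxiliary sites shows only independent fair bits. The district data can therefore be simulated from the pair outcome without knowing $\vartheta$. If $\zeta'$ is recorded, generate $l$ uniform bits with that parity. If it is not, generate a uniformly random subset of the auxiliary sites and fill it with fair bits. The simulation is exact unless $S$ contains all the auxiliary sites of some district, which has probability at most $M2^{-l}\le1/n$.

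The auxiliary bits are fair and pairwise independent, so
$$\mathbb E\bar Y=\frac M{2n}\Big(l+1-\int u_\vartheta\,d\nu\Big),\qquad \operatorname{Var}\bar Y\le\frac Cn.$$
By Lemma 6, every estimator $T$ satisfies, for some $\vartheta$ and with probability at least $1/2-o(1)$,
$$|T-\mathbb E\bar Y|\ge\frac{c_0M}{n}\sqrt{\frac J{M\log J}}\ge\frac{c_0\sqrt{D/n}}{\log n\,\sqrt{\log\log n}}.$$
The last quantity is of larger order than both $n^{-1/2}$ and $(\log n)^{-3/2}\sqrt{D/n}$. Hence $\mathbb E|T-\bar Y|\ge(\log n)^{-3/2}\sqrt{D/n}$ for large $n$. The supremum over fixed arrays is at least this average.

*Part (ii).* Number the sites in scanning order and write $\delta_i=\mathbf 1_{i\in\delta}$. For each $g\in\mathcal G$, the recording probability $p_i^g\in[1/2,1]$ can be computed from the observations before $i$. Let $\widehat p_i$ be its posterior mean under the uniform prior on $\mathcal G$. Under the true design $g$, the chain rule and Pinsker's inequality give
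$$\mathbb E\sum_i(p_i^g-\widehat p_i)^2\le D/2.\tag{12}$$

For predictable $f_i\in[-1,1]$, put
$$T=\frac1n\sum_i\Big\{f_i+\frac{\delta_i(y_i-f_i)}{\widehat p_i}\Big\},\qquad t_i^g=\delta_i\Big(\frac1{\widehat p_i}-\frac1{p_i^g}\Big)(y_i-f_i).$$
Then $|t_i^g|\le\min\{2,\,8|p_i^g-\widehat p_i|\}$, and
$$n(T-\bar y)=\sum_i\Big(\frac{\delta_i}{p_i^g}-1\Big)(y_i-f_i)+\sum_it_i^g.$$
The first sum is a martingale with bounded increments, so its mean absolute value is $O(\sqrt n)$.

To choose $f_i$, consider
$$\Psi_i=\sum_{g\in\mathcal G}\ \sum_{\omega=\pm1}\ \prod_{j\le i}\big(1+\omega t_j^g/4\big).$$
Its increment has the form $\delta_i(y_i-f_i)G_i$, where $G_i$ is known before site $i$ and does not involve $f_i$. Choose $f_i=\operatorname{sign}G_i$. Every increment is then nonpositive, so $\Psi_n\le\Psi_0\le2e^D$.

Each product in $\Psi_n$ is positive, and hence at most $2e^D$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we obtain
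$$\Big|\sum_it_i^g\Big|\le4(D+\log2)+\frac14\sum_i(t_i^g)^2.$$
By (12), the right side has mean $O(1+D)$. This proves (ii). □

*Proof (Theorem 4).* *Lower bound.* Take a maximal set of points $x_1,\dots,x_J$ at mutual distances greater than $2\ell$, and put $\psi_j=(1-d(\cdot,x_j)/\ell)_+$. By (H5), $J\asymp\ell^{-q}$, and these functions satisfy the conditions of Lemma 6 for a fixed $A$.

Use the field from Theorem 3(iii), with $M=n/2$. The function $\tau\sum_j\sqrt{\vartheta_j}\psi_j$ is bounded by $\tau$ and is $(\tau/\ell)$-Lipschitz. It is therefore $\beta$-Hölder with constant $\tau\ell^{-\beta}$. The functions $u_\vartheta,p_0,p_1$ are fixed smooth transforms of it.

Since $\tau^2\asymp\ell^{-q}\log(1/\ell)/n$, the choice $\ell=C(\log n/n)^{1/(2\beta+q)}$, with $C$ large, makes all these Hölder constants at most 1. The error in Lemma 6 is then of order
$$\tau/k\ge c_0\,n^{-\beta/(2\beta+q)}/\log n.$$
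Here $m$ is constant, so $\int|\check m-m|\,d\nu\ge|\int\check m\,d\nu-m|$. This gives the second term of the lower bound. On a cube, replace the $\psi_j$ by rescaled translates of a $C^\infty$ bump. The Hölder constants are again $O(\tau\ell^{-\beta})$, now for every $\beta>0$.

The first term is the usual complete-data bound. Take $p_0=p_1=1$ and independent binary responses with regression functions $1/2+c_0\ell^\kappa\sum_j\pm\psi_j$, where now $\ell=n^{-1/(2\kappa+q)}$. Changing one sign changes $m$ by order $\ell^{\kappa+q}$ in $L^1(\nu)$, and it costs relative entropy $O(n\ell^{2\kappa+q})=O(1)$. Assouad's lemma [24, Theorem 2.12] gives a risk of at least $c_0\ell^\kappa$.

*Upper bound.* Put $\ell=n^{-1/(2\beta+q)}$ and $\eta=\ell^\beta$. Partition $\mathcal E$ into $O(\ell^{-q})$ cells of diameter at most $\ell$, and group the pairs by the cell containing $V$. Assign each pair to a training set by an independent fair coin.

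Condition on $Z$ and consider a group of $L\ge1$ pairs. Let $f_v$ be the fraction of its pairs with both levels equal to $v$, and let $2w$ be the fraction with different levels. Let $p_v$ be the value of the follow-up function at a fixed point of the cell. Let $\tilde p_v$ be its average over the pairs counted by $f_v$, with $\tilde p_v=p_v$ if there are none. This vector is $\eta$-admissible.

The expected fraction of pairs yielding a single reading of level $v$ is within $\eta$ of $a_v(1-p_v)$. The expected fraction yielding two readings of level $v$ is $f_v\tilde p_v$. Estimate each of these fractions by $2/L$ times its training count. An estimate $\widehat t$ with mean $t$ has variance at most $2t/L$, so
$$\mathbb E|\widehat t-t|\le\sqrt{2/L},\qquad \mathbb E\big|\sqrt{\widehat t}-\sqrt t\big|\le\sqrt{2/L}.$$

Choose an $\eta$-admissible vector whose features are closest, in maximum norm, to the four estimated features. Its features are within $\epsilon$ of the true ones, where $\epsilon\ge\eta$ and $\mathbb E\epsilon\le C(\eta+L^{-1/2})$.

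For a site $i$, let $\pi_i$ be the true probability of a follow-up when $i$ is read first, and let $\widehat\pi_i$ be its fitted value. The group has $2La_v$ sites of level $v$. Applying Lemma 7 and summing over the groups gives
$$\mathbb E\sum_I|\widehat\pi_i-\pi_i|\le C\big(n\eta+\sqrt{n\ell^{-q}}\big)\le Cn\eta.\tag{13}$$

Now form $\widehat S$ from the pairs outside the training set. Keep a site if it is the only one read in its pair. If both sites $i,j$ were read, keep $i$ with probability $\varrho=\widehat\pi_i/(\widehat\pi_i+\widehat\pi_j)$ and keep $j$ otherwise. Take $\varrho=1/2$ if the denominator is zero.

Given $Z$, the split and the training data, these choices are independent across pairs. Site $i$ is kept with probability
$$\tfrac12+\tfrac12\{\varrho\pi_j-(1-\varrho)\pi_i\}.$$
Since $\varrho\widehat\pi_j=(1-\varrho)\widehat\pi_i$, this differs from $1/2$ by at most $\frac12(|\widehat\pi_i-\pi_i|+|\widehat\pi_j-\pi_j|)$.

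Couple each choice optimally with a fair one. The fair choices form a set $S$ that is independent of $Z$ and has a stratified law with $b=2$ and $c=1/4$. By (13), $\mathbb E|\widehat S\triangle S|\le Cn\eta$.

Compute $\widehat m$ from $\widehat S$ by (3). Replacing $S$ by $\widehat S$ changes the numerator of (10) by at most $4\sum_{i\in\widehat S\triangle S}K_i$. Also, $\int K_i\,d\nu\le c_2h^q$. Using (10) on $\Omega_x$, together with (11), we obtain
$$\mathbb E\int|\widehat m-m|\,d\nu\le C\big(h^\kappa+(nh^q)^{-1/2}+\eta\big).$$
The choice $h=n^{-1/(2\kappa+q)}$ completes the proof. □

## 7. Conclusion

When an MAR design contains a random sample of known law, thinning gives risk bounds for kernel regression however the other sites were chosen. Under the conditions of Theorem 2, it also gives asymptotic normality at most curves. The cost of not knowing the design is of first order in the worst case, whereas it is of second order for a known scanning order. In the pair design, recording which station was read first removes this cost altogether.

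Several limitations remain. The upper and lower bounds differ by logarithms. The lower bounds use follow-up probabilities close to zero, although every site is recorded with probability at least $1/2$. The normal approximation holds on average over curves and is not asserted at a prescribed curve. Finally, we do not claim that thinning attains the smallest asymptotic variance, and sampling from (2) may be expensive for a large family of designs.
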